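\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\alg}{\texttt{RP-SEL}}

\title{Replication-Proof Bandits with Near-Optimal Regret\\ via Quantized Local Champions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic bandit whose arms belong to $n$ self-interested agents. Each agent owns at most $L$ arms, knows only a prior over their means, and may register copies of them in order to attract more pulls. The best known algorithm that removes this incentive has regret of order $\sqrt{T\log T}$ even on a fixed instance, and it needs the possible means to be separated by a known amount. We propose \alg, an algorithm that uses no information about the priors. For every horizon and every exchangeable prior, registering each arm exactly once is a dominant strategy under \alg, even if agents may also withhold arms. Its regret is $O(\sqrt{nLT}\log T)$ in the worst case and $O(nL\log^2T/\Delta)$ on instances with gap $\Delta$. We prove that both bounds are optimal among replication-proof algorithms up to one factor of $\log T$. The algorithm adapts two devices from federated best-arm identification: each agent is represented by its locally best arms, and empirical means are quantized at the scale of the confidence radius. The ties that quantization creates are what allow us to explore adaptively without distorting incentives.
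\end{abstract}

\section{Introduction}
A bandit algorithm has to try every arm that it is given. When arms are supplied by parties who profit from being selected, this obligation can be abused: the owner of a poor arm can register it many times and collect the exploration due to each copy. Shin, Lee and Ok \cite{slo} introduced this problem. They showed that a hierarchical version of UCB removes the incentive to replicate, and has logarithmic regret, provided that each agent knows the means of its own arms.

A supplier who has not yet tested its products rarely has such knowledge. Shin, Esmaeili and Hajiaghayi \cite{seh} therefore considered \emph{Bayesian} agents, who know only the distribution from which their means are drawn. They proved that hierarchical UCB is then no longer replication-proof, and they replaced it with a hierarchical explore-then-commit algorithm. That algorithm is tuned with a lower bound on the separation between the possible means. Its regret bound is $\sqrt{T\log T}$ times a polynomial in the number of agents, the number of arms per agent, and the inverse separation. To our knowledge this is the best available result. It leaves an exponential gap to the non-strategic rate on fixed instances, and it does not cover continuous priors.

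\vspace{1mm}
\textit{Can an algorithm be exactly replication-proof for Bayesian agents, without knowing their priors, and still learn at nearly the classical rates?}
\vspace{1mm}

We show that it can. Our starting point is \texttt{Fed-SEL}, the federated best-arm identification algorithm of Mitra, Pappas and Hassani \cite{mph}. In their model the arms are also divided among owners, although the owners cooperate. Each owner eliminates arms locally and is represented by its best arm. A server compares these representatives through empirical means that are quantized at the scale of the current confidence radius. The purpose of quantization in \cite{mph} is to save bits. We use another of its effects: it makes statistically indistinguishable arms \emph{tie}.

\textbf{Application to Content Platforms:} A creator who uploads several versions of a video seldom knows which will do best, and the platform cannot reliably recognize near-duplicates. The platform would like creators to upload each distinct item once, and it would like to find the best item quickly. Our results determine, up to a logarithmic factor, what the first goal costs in terms of the second.

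\subsection{Contributions}
$\bullet$ \textbf{Algorithm:} In Section \ref{sec:algo} we develop \alg. Its first phase eliminates arms within agents and eliminates agents against one another. Its second phase chooses the remaining pulls so that the \emph{total} allocation, exploration included, is a combination of contests between local champions.

$\bullet$ \textbf{Exact Incentives:} Theorem \ref{thm:main} shows that truthful registration is a dominant strategy for every exchangeable prior, discrete or continuous. There is no additive slack, and the algorithm neither makes payments nor skips rounds. The main tool is a comparison inequality for the champion of a random sample (Lemma \ref{lem:champion}).

$\bullet$ \textbf{Regret:} The same theorem gives regret $O(\sqrt{nLT}\log T)$ on all instances and $O(\log^2T)$ on each fixed instance. If no bound on the number of arms per agent is known, any rate that grows faster than $\log^2T$ is attainable (Corollary \ref{cor:free}).

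$\bullet$ \textbf{Lower Bounds:} Theorem \ref{thm:lower} shows that a replication-proof algorithm must explore every losing agent as if it owned $L$ arms, even when it owns one. Both of our upper bounds are therefore tight up to a factor $O(\log T)$. We do not remove this last factor.

\subsection{Related Work}
$\bullet$ \textbf{Strategic Replication:} The closest works are \cite{slo,seh}. Both first choose an agent and then one of its arms. The robust algorithm of \cite{slo} also subsamples the registered arms, a device familiar from bandits with many optimal arms \cite{heide}. We keep the hierarchy and the subsampling. Our contribution is a way to combine them with adaptive elimination while keeping the incentives exact.

$\bullet$ \textbf{Other Strategic Bandit Models:} Arms can withhold or inflate their rewards in \cite{braverman,feng}, and the collaborating learners are strategic in \cite{barnea}. In \cite{bks}, agents own disjoint sets of arms and can misreport their values per click. The set of arms is fixed in all of these models.

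$\bullet$ \textbf{Techniques:} Successive elimination is due to \cite{even}. Its two-level form and the confidence-matched quantizer come from \cite{mph}. Rounding to a randomly shifted grid is a standard device, used for instance to make learning algorithms reproducible \cite{ilps}. To pass from nearly exact to exact incentives, we add a small component with strict incentives, following an idea of \cite{nst}. Our component is two rounds of Robbins' rule of staying on a win and switching on a loss \cite{robbins}.

\section{Problem Formulation}
There are $n\ge1$ agents, a principal, and a known horizon $T\ge3$. Agent $i$ owns $k_i\ge1$ \emph{original} arms. Its arm $a$ yields independent rewards in $[0,1]$ with mean $\mu_{i,a}$. Before play begins, agent $i$ chooses a nonzero vector $r_i\in\{0,1,2,\ldots\}^{k_i}$ and registers $r_{i,a}$ copies of arm $a$. The \emph{truthful} registration is $\mathbf 1=(1,\ldots,1)$. The principal sees who registered each arm, but not which arms are copies of one another. In every round it pulls exactly one registered arm and observes the reward.

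The payoff $U_i$ of agent $i$ is the expected total reward produced by its arms. With $\mu^*=\max_{i,a}\mu_{i,a}$, the regret is
\[
\Reg=T\mu^*-\sum_{i=1}^nU_i .
\]
Let $\Delta_i$ be the smallest positive value of $\mu^*-\mu_{i,a}$ over the arms of agent $i$, with $\Delta_i=1$ if there is none, and let $\Delta=\min_i\Delta_i$. Logarithms are natural.

A Bayesian agent chooses $r_i$ knowing only a prior over its arms. The prior is \emph{exchangeable} if it is invariant under permutations of those arms. Means drawn independently from a common distribution, as in \cite{seh}, are a special case.

\begin{definition}\label{def:rp}
(\textbf{Replication-Proofness}) An algorithm is replication-proof if, for every agent $i$, all arms and registrations of the other agents, every exchangeable prior of agent $i$, and every registration $r_i$,
\[
\E_{\mathrm{prior}}[U_i(r_i)]\le\E_{\mathrm{prior}}[U_i(\mathbf 1)] .
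\]
\end{definition}

Because $r_i$ may have zero entries, this definition also excludes any gain from withholding arms. That matters for regret, since a withheld arm could be the best one.

\begin{problem}
(\textbf{Replication-Proof Learning}) Suppose that each agent owns at most $L$ original arms. Determine the regret that a replication-proof algorithm can achieve, both in the worst case and on a fixed instance.
\end{problem}

Two observations guide the design.
\begin{itemize}
\item \textbf{Observation 1:} If all the arms of an agent are identical, Definition \ref{def:rp} forces its payoff to be independent of how many it registers. So we cannot penalize long lists of arms. Any reward for honesty has to come from the \emph{heterogeneity} of the arms, which replication reduces.
\item \textbf{Observation 2:} Heterogeneity helps an agent when it is paid for its best-looking arm. Exploration also pays for arms that do not look best, and it is unclear how heterogeneity affects those pulls. We will therefore arrange for every adaptively explored arm to count, some of the time, as best-looking.
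\end{itemize}

\section{Replication-Proof Successive Elimination}\label{sec:algo}
Given a parameter $L\ge1$, set
\begin{equation}\label{eq:params}
M=\lceil L\log T\rceil,\qquad m=nM,\qquad t_s=4^s\lceil4\log T\rceil,\qquad \alpha_s=2^{-s},\qquad D_s=12Mt_s .
\end{equation}
Let $S$ be the largest integer $s\ge0$ with $4mt_s\le T-2$.

\textbf{Slots:} Every agent receives $M$ \emph{slots}. Each slot is filled independently with a uniformly random arm registered by that agent, and from then on the algorithm deals only with slots. A reward $z$ is converted to a bit that equals $1$ with probability $z$. We write $x_j$ for the mean of the arm in slot $j$, and $\hat x_j(s)$ for the average of the first $t_s$ bits that slot $j$ produces in Phase I.

\begin{algorithm}[t]
\caption{Replication-Proof Successive Elimination (\alg)}\label{algo}
\begin{algorithmic}[1]
\State Fill the slots. If $4mt_0>T-2$, pull a uniformly random slot in every round and stop.
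\State Choose a uniformly random agent and a uniformly random ordered pair $(j,j')$ of its distinct slots. Pull $j$. If the bit is $1$, pull $j$ again, and otherwise pull $j'$. Discard both observations.\label{line:open}
\Statex \textbf{Phase I:} \textit{Eliminating slots and agents}
\State Let $\Psi(0)$ contain all agents, and let $\mc S_i(0)$ contain all slots of agent $i$.
\For{$s=0,\ldots,S$}
\State For each $i\in\Psi(s)$, pull each $j\in\mc S_i(s)$ until it has $t_s$ bits. Set $y_i(s)=\max_{j\in\mc S_i(s)}\hat x_j(s)$.
\State For each $i\in\Psi(s)$, set $\mc S_i(s+1)=\{j\in\mc S_i(s):\hat x_j(s)\ge y_i(s)-9\alpha_s\}$.
\State Set $\Psi(s+1)=\{i\in\Psi(s):y_i(s)\ge\max_{i'\in\Psi(s)}y_{i'}(s)-28\alpha_s\}$.
\EndFor
\Statex \textbf{Phase II:} \textit{Settling entitlements}
\State Compute $Y_j$ from \eqref{eq:Y}, and let $N_j$ be the number of Phase I pulls of slot $j$.
\State If $Y_j\ge N_j$ for all $j$, then in each remaining round pull slot $j$ with probability proportional to $Y_j-N_j$. Otherwise pull uniformly random slots.
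\end{algorithmic}
\end{algorithm}

\textbf{Phase I:} After two opening rounds, Algorithm \ref{algo} proceeds through levels $s=0,\ldots,S$ with confidence radius $\alpha_s$. A slot is dropped when it falls behind the best slot of its owner. An agent is dropped when its best slot falls behind that of another agent. This phase uses at most $mt_S$ rounds.

\textbf{Quantized Champions:} For a shift $\xi\in[0,1)$, let $Q_s(y)$ be the smallest point of the grid $12\alpha_s(\xi+\mathbb Z)$ that is at least $y$. The \emph{report} and the \emph{champions} of an agent $i\in\Psi(s)$ at level $s$ are
\[
R_i(s)=Q_s(y_i(s)),\qquad \mc C_i(s)=\{j\in\mc S_i(s):Q_s(\hat x_j(s))=R_i(s)\}.
\]
For $i\notin\Psi(s)$, put $R_i(s)=-\infty$ and $\mc C_i(s)=\emptyset$. All of these quantities depend on $\xi$.

\textbf{Phase II:} Let $\Theta=\max_iR_i(S)$, and let the \emph{winner} $I$ be the first agent that attains this maximum. At each level $s<S$, every agent with a competitive report is granted $D_s$ rounds. The winner is granted what remains of the budget $H=T-2-mt_0$:
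\begin{equation}\label{eq:grants}
g_i(s)=D_s\,\ind\{R_i(s)+38\alpha_s\ge\Theta\}\quad(s<S),\qquad
g_i(S)=\ind\{i=I\}\Big(H-\sum_{i'}\sum_{s<S}g_{i'}(s)\Big).
\end{equation}
The grants are nonnegative, because
\begin{equation}\label{eq:budget}
n\sum_{s<S}D_s=4m(t_S-t_0)\le H .
\end{equation}
Each grant is divided equally among the agent's champions at that level. Averaging over the shift, the \emph{entitlement} of slot $j$ of agent $i$ is
\begin{equation}\label{eq:Y}
Y_j=t_0+\int_0^1\sum_{s\le S:\ j\in\mc C_i(s)}\frac{g_i(s)}{|\mc C_i(s)|}\,d\xi .
\end{equation}
The entitlements sum to $T-2$. Hence, when $Y_j\ge N_j$ for all $j$, the expected number of pulls of slot $j$ over both phases, given the Phase I data, is exactly $Y_j$.

\begin{remark}
Without quantization, a slot that trails the local leader slightly would receive no grant, although it must be sampled further. With bins of width $12\alpha_s$, a surviving slot ties with the leader for at least a quarter of the shifts. Its share of a grant is then at least $D_s/(4M)=t_{s+1}-t_s$, which is the cost of its next level. At the same time, the bins are narrow enough that, with high probability, an eliminated slot would never have been a champion again.
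\end{remark}

\begin{remark}
The integrand in \eqref{eq:Y} is a step function of $\xi$ with $O(m(S+1))$ pieces, so \alg{} runs in polynomial time.
\end{remark}

\section{Performance Guarantees for \alg}
\subsection{Heterogeneity Improves the Champion}
A registration $r$ affects the algorithm only through the probability vector $p=r/\sum_ar_a$. For an agent with an exchangeable prior, the entries of $p$ are attached to its arms in a uniformly random order. The next lemma shows that unequal weights can then only hurt in a contest between champions.

\begin{lemma}\label{lem:champion}
Fix $\mu_1,\ldots,\mu_k\in[0,1]$, positive integers $M$ and $t$, a nondecreasing function $Q$, and a nondecreasing function $G\ge0$. Let $P$ be a uniformly random rearrangement of a probability vector $p\in\mathbb R^k$. Given $P$, draw $A_1,\ldots,A_M$ independently from $P$. Given these, draw independent $K_j\sim\mathrm{Bin}(t,\mu_{A_j})$. Let $R=\max_jQ(K_j/t)$, and let $J$ be uniform among the maximizers. Then
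\[
V(p)=\E[G(R)\,\mu_{A_J}]
\]
is maximized by the uniform vector $p=(1/k,\ldots,1/k)$.
\end{lemma}

\subsection{Main Result and Discussion}
\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for \alg, for all $n\ge1$, $T\ge3$ and $L\ge1$.
\begin{itemize}
\item \textbf{(Bayesian Agents)} The algorithm is replication-proof, whatever the numbers $k_i$.
\item \textbf{(Informed Agents)} For an agent that knows its means, registering one copy of its best arm and nothing else is a dominant strategy.
\item \textbf{(Regret)} Suppose that arms of mean $\mu^*$ make up at least a fraction $1/L$ of some agent's registration. Then
\begin{equation}\label{eq:reg1}
\Reg\le C\min\Big\{\sqrt{nLT}\,\log T,\ \frac{nL\log^2T}{\Delta}\Big\}.
\end{equation}
If in addition $T\ge CnL\log^2T/\Delta^2$, then
\begin{equation}\label{eq:reg2}
\Reg\le CL\log^2T\sum_{i=1}^n\frac1{\Delta_i}.
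\end{equation}
\end{itemize}
\end{theorem}

The hypothesis of the regret bound holds whenever the owner of a best arm has at most $L$ original arms and follows the dominant strategy above. The other agents may register anything. Since the incentive guarantees do not require $k_i\le L$, we can also let the parameter $L$ grow with the horizon.

\begin{corollary}\label{cor:free}
Let $L_T\ge1$ tend to infinity arbitrarily slowly. With $L=L_T$, \alg{} is replication-proof, and it has regret $O(L_T\log^2T)$ on every fixed, truthfully registered instance.
\end{corollary}

Lemma \ref{lem:champion} and Theorem \ref{thm:main} are proved in Appendix \ref{app:main}. We note two consequences.

$\bullet$ (\textbf{No Separation Needed}) The gaps appear in the analysis but not in the algorithm. The first bound in \eqref{eq:reg1} holds for every realization of the means, so it also bounds the Bayesian regret under continuous priors.

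$\bullet$ (\textbf{Local and Cross Gaps}) In \eqref{eq:reg2}, a losing agent contributes through the gap between its best arm and $\mu^*$. The best agent contributes through the gap between its own two best means. These are the two kinds of gap that govern \texttt{Fed-SEL} in \cite{mph}.

\textbf{Proof Sketch for Theorem \ref{thm:main}:} We compare \alg{} with an ideal rule that sees $t_S$ samples of every slot for free. Under the ideal rule, an agent's payoff is a linear term plus terms of the form treated in Lemma \ref{lem:champion}, so truthful registration is exactly optimal. The two rules have the same entitlements with overwhelming probability. The difference between their payoffs is thus a polynomial in the slot means that is uniformly tiny, and Markov's inequality for polynomials shows that its second derivatives are tiny too. The two opening rounds reward an agent for the variance of its slot means, and this reward outweighs the difference.

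\section{The Price of Replication-Proofness}
Our lower bounds use only a small part of Definition \ref{def:rp}. For an integer $L\ge1$, call an algorithm \emph{weakly replication-proof} if an agent with a single Bernoulli arm never gains by registering $L$ copies of it. This condition involves only point-mass priors and no withholding. Let $\kl$ denote the relative entropy between Bernoulli distributions.

\begin{theorem}\label{thm:lower}
Fix integers $n\ge2$ and $L\ge1$, and a weakly replication-proof algorithm for each horizon $T$. All instances below are Bernoulli and truthfully registered.
\begin{itemize}
\item[(i)] If $T\ge(n-1)L$, there is an instance with at most $L$ arms per agent, and at most $n+L-1$ arms in total, on which $\Reg\ge\sqrt{(n-1)LT}/64$.
\item[(ii)] Suppose that $\Reg=o(T^c)$ for every $c>0$ on every instance with at most $L$ arms per agent. Consider an instance in which agent $i$ has a single arm of mean $\mu_i$, where $0<\mu_i<\mu_1<1$ for $i\ge2$. Then
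\[
\liminf_{T\to\infty}\frac{\Reg}{\log T}\ge L\sum_{i=2}^n\frac{\Delta_i}{\kl(\mu_i,\mu_1)} .
\]
\end{itemize}
\end{theorem}

\textbf{Discussion:} The proof is in Appendix \ref{app:lower}. Without incentive constraints, the instances in (i) admit regret $\tilde O(\sqrt{(n+L)T})$. Replication-proofness thus replaces $n+L$ by $nL$. For means in $[1/4,3/4]$, the bound in (ii) is of order $L\log T\sum_{i\ge2}1/\Delta_i$. So \eqref{eq:reg1} and \eqref{eq:reg2} cannot be improved in general by more than a factor $O(\log T)$. Finally, if a replication-proof algorithm has subpolynomial regret for every number of arms, then (ii) applies for every $L$, and regret $O(\log T)$ is impossible.

\section{Conclusion and Future Work}
We determined the regret of replication-proof learning with Bayesian agents up to one logarithmic factor, in both the minimax and the gap-dependent sense. Three questions remain.
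\begin{itemize}
\item Our bound contains one factor $\log T$ from filling the slots and another from eliminating them. It is open whether $O(\log T)$ regret is attainable when $L$ is known.
\item Phase II controls the total number of pulls of each slot, but not their timing. Agents who discount the future would need a different argument.
\item We covered agents who cannot tell their arms apart and agents who know their means exactly. The intermediate case, with priors that are not exchangeable, is not addressed.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The proof has four steps.
\begin{itemize}
\item \textbf{Step 1:} We prove Lemma \ref{lem:champion}, together with a second comparison inequality for functions with nonpositive mixed derivatives (Lemma \ref{lem:submod}).
\item \textbf{Step 2:} We define the ideal rule and show that, on a good event, its entitlements equal those of \alg{} and cover all Phase I pulls (Lemma \ref{lem:couple}).
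\item \textbf{Step 3:} We show that the opening rounds absorb the effect of the bad event (Lemma \ref{lem:repair}).
\item \textbf{Step 4:} We deduce the incentive guarantees and bound the regret.
\end{itemize}

\subsection{Two comparison inequalities}
\begin{proof}[Proof of Lemma \ref{lem:champion}]
By continuity we may assume that all $\mu_a\in(0,1)$. Let $z_0<\cdots<z_B$ be the values of $Q$ on $\{0,1/t,\ldots,1\}$. If $Q(K_j/t)=z_\ell$, let $W_j$ be uniform on $[\ell,\ell+1)$, independently across $j$. We may take $J$ to be the maximizer of $W_j$. Put $W=\max_jW_j$ and $\tilde G(w)=G(z_{\lfloor w\rfloor})$.

Let $f_a$ and $F_a$ be the density and distribution function of $W_j$ given $A_j=a$. The binomial family has monotone likelihood ratios, and the level sets of $Q$ are intervals. Hence, for $\mu_a\ge\mu_b$ and $w\ge w'$,
\begin{equation}\label{eq:mlr}
F_a(w)\le F_b(w),\qquad f_a(w)f_b(w')\ge f_a(w')f_b(w).
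\end{equation}
Write $F=(F_1,\ldots,F_k)$. The joint density of $(A_J,W)$ at $(a,w)$ is $f_a(w)h_a(w)$, where
\[
h_a(w)=M\,\E\big[P_a\langle P,F(w)\rangle^{M-1}\big].
\]

We first show that $h_a\le h_b$ whenever $\mu_a\ge\mu_b$. Let $P'$ be $P$ with coordinates $a$ and $b$ exchanged. It has the same law as $P$, so
\[
h_a-h_b=\frac M2\,\E\Big[(P_a-P_b)\big(\langle P,F\rangle^{M-1}-\langle P',F\rangle^{M-1}\big)\Big].
\]
Since $\langle P,F\rangle-\langle P',F\rangle=(P_a-P_b)(F_a-F_b)$ and $F_a\le F_b$, the quantity inside the expectation is nonpositive.

It follows that $\sum_{a,b}f_af_b(\mu_a-\mu_b)(h_a-h_b)\le0$. Expanding this sum gives
\[
\sum_a\mu_af_a(w)h_a(w)\le\nu(w)\sum_af_a(w)h_a(w),\qquad\text{where}\quad\nu(w)=\frac{\sum_a\mu_af_a(w)}{\sum_af_a(w)} .
\]
Multiplying by $\tilde G(w)\ge0$ and integrating, we obtain
\begin{equation}\label{eq:V}
V(p)\le\E[\tilde G(W)\nu(W)] .
\end{equation}
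Equality holds for uniform $p$, because then $h_a$ does not depend on $a$.

For $w\ge w'$, the difference $\nu(w)-\nu(w')$ is a positive multiple of
\[
\sum_{\mu_a>\mu_b}(\mu_a-\mu_b)\big(f_a(w)f_b(w')-f_a(w')f_b(w)\big),
\]
which is nonnegative by \eqref{eq:mlr}. So $\tilde G\nu$ is nondecreasing, and it does not depend on $p$. Finally, Jensen's inequality gives
\[
\Prob(W\le w)=\E\big[\langle P,F(w)\rangle^M\big]\ge\Big(\frac1k\sum_aF_a(w)\Big)^M .
\]
Thus $W$ is stochastically largest for uniform $p$, which therefore maximizes the right side of \eqref{eq:V}.
\end{proof}

\begin{lemma}\label{lem:submod}
Let $\varphi$ be a polynomial with $\partial_j\partial_{j'}\varphi\le0$ on $[0,1]^M$ for all $j\ne j'$. With $A_1,\ldots,A_M$ as in Lemma \ref{lem:champion}, the quantity $\E[\varphi(\mu_{A_1},\ldots,\mu_{A_M})]$ is maximized by uniform $p$.
\end{lemma}
\begin{proof}
Let $\Phi(q)=\sum_{a_1,\ldots,a_M}\varphi(\mu_{a_1},\ldots,\mu_{a_M})\prod_jq_{a_j}$ on the probability simplex. Consider the direction that moves mass from coordinate $b$ to coordinate $a$. The second derivative of $\Phi$ in this direction is
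\[
\sum_{j\ne j'}\E\big[\varphi_{jj'}(\mu_a,\mu_a)-\varphi_{jj'}(\mu_a,\mu_b)-\varphi_{jj'}(\mu_b,\mu_a)+\varphi_{jj'}(\mu_b,\mu_b)\big].
\]
Here $\varphi_{jj'}$ displays arguments $j$ and $j'$, and the other arguments are drawn independently according to $q$. Each bracket is the integral of $\partial_j\partial_{j'}\varphi$ over a square, so it is nonpositive.

The quantity in the lemma is the average of $\Phi$ over the rearrangements of $p$. It is symmetric in $p$ and concave in each such direction. Hence it does not decrease when two coordinates of $p$ are replaced by their mean. A maximizer of least Euclidean norm must therefore be uniform.
\end{proof}

\subsection{The ideal rule}
In this subsection and the next, we assume $4mt_0\le T-2$ and fix the vector $x\in[0,1]^m$ of slot means. Draw in advance a table of $t_S$ bits for each slot, and let Phase I read from it. Then $\hat x_j(s)$ is defined for all $j$ and all $s\le S$. Let
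\[
\mc E=\{|\hat x_j(s)-x_j|\le\alpha_s\ \text{ for all } j \text{ and all } s\le S\}.
\]
We have $t_s\alpha_s^2=t_0\ge4\log T$ and $m(S+1)\le m4^S\le T/4$. Hoeffding's inequality gives
\begin{equation}\label{eq:bad}
\Prob(\mc E^c)\le2m(S+1)T^{-8}\le T^{-7}/2 .
\end{equation}

Define $\bar R_i(s)$, $\bar{\mc C}_i(s)$, $\bar\Theta$ and $\bar I$ as in Section \ref{sec:algo}, but from the whole table, with no slot or agent eliminated. The ideal grants are
\begin{align}
\bar g_i(s)&=D_s\,\ind\Big\{\bar R_i(s)+38\alpha_s\ge\max_{i'\ne i}\bar R_{i'}(S)\Big\}\qquad(s<S),\label{eq:ideal1}\\
\bar g_i(S)&=\ind\{i=\bar I\}\Big(H-\sum_{s<S}D_s-\sum_{i'\ne i}\sum_{s<S}D_s\,\ind\{\bar R_{i'}(s)+38\alpha_s\ge\bar R_i(S)\}\Big),\label{eq:ideal2}
\end{align}
where an empty maximum is $-\infty$. Define $\bar Y_j$ by \eqref{eq:Y}, using the barred quantities. By \eqref{eq:budget}, the ideal grants have the following property.
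\begin{quote}
$(\star)$ Fix $\xi$ and the tables of the agents other than $i$. For each $s\le S$, the grant $\bar g_i(s)$ is a nonnegative, nondecreasing function of $\bar R_i(s)$ alone.
\end{quote}
Moreover, the ideal entitlements of any one agent sum to at most $Mt_0+H\le T$.

Let $x_i^*$ be the largest slot mean of agent $i$, let $x^*=\max_ix_i^*$, and let $d_i=x^*-x_i^*$.

\begin{lemma}\label{lem:couple}
On $\mc E$, the following hold.
\begin{itemize}
\item[(i)] $Y_j=\bar Y_j$ for every slot $j$.
\item[(ii)] $Y_j\ge N_j$ for every slot $j$.
\item[(iii)] If $g_i(s)>0$ and $j\in\mc C_i(s)$ for some shift $\xi$, then $x^*-x_j\le66\alpha_s$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with three facts about Phase I.
\begin{itemize}
\item[(a)] If $i\in\Psi(s)$ and a slot $j$ of agent $i$ has $x_i^*-x_j\le14\alpha_s$, then $j\in\mc S_i(s)$. Indeed, at each level $s'<s$ its true gap is at most $7\alpha_{s'}$, so its empirical gap is at most $9\alpha_{s'}$. In particular, a best slot of an active agent is active, and $|y_i(s)-x_i^*|\le\alpha_s$.
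\item[(b)] If $d_i\le52\alpha_s$, then $i\in\Psi(s)$. Indeed, at each level $s'<s$ we have $d_i\le26\alpha_{s'}$, so by (a) the empirical gap is at most $28\alpha_{s'}$.
\item[(c)] If $i\in\Psi(s+1)$, then $d_i\le30\alpha_s$. This follows from (a), since an agent attaining $x^*$ is always active by (b).
\end{itemize}
Since $y\le Q_s(y)<y+12\alpha_s$, we also have, for every $\xi$,
\begin{equation}\label{eq:range}
x_i^*-\alpha_s\le\bar R_i(s)\le x_i^*+13\alpha_s,\qquad x^*-\alpha_S\le\bar\Theta\le x^*+13\alpha_S .
\end{equation}

\emph{Proof of (i).} A slot $j\in\bar{\mc C}_i(s)$ has empirical mean within $12\alpha_s$ of the largest one of agent $i$, so
\begin{equation}\label{eq:localgap}
x_i^*-x_j\le14\alpha_s .
\end{equation}
If $i\in\Psi(s)$, then all such slots are active by (a). Hence $R_i(s)=\bar R_i(s)$ and $\mc C_i(s)=\bar{\mc C}_i(s)$. If $i\notin\Psi(s)$, then $d_i>52\alpha_s$ by (b), and \eqref{eq:range} gives
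\[
\bar R_i(s)+38\alpha_s<x^*-\alpha_s\le\bar\Theta .
\]
Taking $s=S$ in these two statements shows that $\Theta=\bar\Theta$ and $I=\bar I$. Taking $s<S$ then shows that $g_i(s)=D_s\ind\{\bar R_i(s)+38\alpha_s\ge\bar\Theta\}$ for every agent $i$.

By \eqref{eq:range}, we always have $\bar R_i(s)+38\alpha_s\ge\bar R_i(S)$. So the last indicator equals the one in \eqref{eq:ideal1}, and it equals $1$ for the winner. Substituting into \eqref{eq:grants}, with $\bar\Theta=\bar R_I(S)$, yields \eqref{eq:ideal2}. Thus $g_i(s)=\bar g_i(s)$ for all $i$ and $s$. Only active agents have positive grants, and their champion sets agree. This proves (i).

\emph{Proof of (ii).} Suppose that slot $j$ of agent $i$ is sampled at level $s+1\le S$. By (c) and \eqref{eq:range}, for every $\xi$,
\[
R_i(s)+38\alpha_s\ge x^*+7\alpha_s\ge x^*+13\alpha_S\ge\Theta ,
\]
so $g_i(s)=D_s$. Also $0\le y_i(s)-\hat x_j(s)\le9\alpha_s$, and the grid has spacing $12\alpha_s$. Hence $j\in\mc C_i(s)$ for a set of shifts of measure at least $1/4$. Level $s$ therefore contributes at least $D_s/(4M)=t_{s+1}-t_s$ to $Y_j$. Summing over these levels and adding $t_0$ gives $Y_j\ge N_j$.

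\emph{Proof of (iii).} A positive grant implies $\bar R_i(s)+38\alpha_s\ge\bar\Theta$, including when $s=S$. By \eqref{eq:range}, this gives $d_i\le52\alpha_s$. Now add \eqref{eq:localgap}.
\end{proof}

\subsection{Absorbing the error}
Fix an agent $i$. In this subsection, $j$ and $j'$ range over its slots. The expected reward from slot $j$ is $x_j$ times its expected number of pulls. Given $x$, write the payoff of agent $i$ as
\[
u(x)=b(x)+\bar u(x)+e(x).
\]
Here $\bar u(x)=\sum_jx_j\E[\bar Y_j]$ is the ideal payoff,
\[
b(x)=\frac1{nM(M-1)}\sum_{j\ne j'}\big(x_j+x_j^2+(1-x_j)x_{j'}\big)
\]
is the payoff from line \ref{line:open} of Algorithm \ref{algo}, and $e(x)$ is the remainder. Note that $M\ge2$, since $T\ge3$.

\begin{lemma}\label{lem:repair}
The function $\varphi(x)=t_0\sum_jx_j+b(x)+e(x)$ is a polynomial. On $[0,1]^m$, it satisfies $\partial_j\varphi\ge0$ and $\partial_j\partial_{j'}\varphi\le0$ for all slots $j\ne j'$ of agent $i$.
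\end{lemma}
\begin{proof}
Given the table, neither $\bar Y_j$ nor the expected number of pulls of $j$ over Phases I and II depends on $x$. The probability of each table is a polynomial of degree at most $t_S$ in each coordinate of $x$. So $e$ is a polynomial of degree at most $t_S+1\le T$ in each coordinate.

On $\mc E$, the conditional expected number of pulls equals $\bar Y_j$, by Lemma \ref{lem:couple}. Off $\mc E$, both the real and the ideal conditional payoffs lie in $[0,T]$. By \eqref{eq:bad}, $|e|\le T^{-6}/2$ throughout $[0,1]^m$.

Markov's inequality \cite{be} states that a polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$. Applying it in one variable at a time gives
\[
|\partial_je|\le T^{-4},\qquad|\partial_j\partial_{j'}e|\le2T^{-2}.
\]
On the other hand, $\partial_jb\ge0$, and
\[
\partial_j\partial_{j'}b=-\frac2{nM(M-1)}\le-\frac2{m^2}\le-2T^{-2}.
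\]
Since $t_0\ge1$, both claims follow.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
First suppose that $4mt_0>T-2$. Then the payoff of agent $i$ is $T/n$ times the average mean of its registered arms, and both incentive claims are immediate. Also $\Reg\le T\le6mt_0$, which implies \eqref{eq:reg1} because $mt_0=O(nL\log^2T)$. For large $C$, the hypothesis of \eqref{eq:reg2} excludes this case. From now on, assume $4mt_0\le T-2$.

\emph{Incentives.} Fix agent $i$, and condition on the slot means of the other agents. Let $J_s$ be uniform on $\bar{\mc C}_i(s)$. By the definition of $\bar Y_j$,
\begin{equation}\label{eq:decomp}
u(x)=\varphi(x)+\sum_{s=0}^S\int_0^1\E\big[\bar g_i(s)\,x_{J_s}\big]\,d\xi .
\end{equation}

Suppose that the agent is Bayesian. Condition on the multiset of its original means, and list it as $\mu_1,\ldots,\mu_k$. By exchangeability, its slot means are distributed as $(\mu_{A_1},\ldots,\mu_{A_M})$ in Lemma \ref{lem:champion}, with $p=r_i/\sum_ar_{i,a}$. Truthful registration makes $p$ uniform. By Lemmas \ref{lem:submod} and \ref{lem:repair}, uniform $p$ maximizes the expectation of $\varphi$.

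For each remaining term of \eqref{eq:decomp}, fix $\xi$ and the tables of the other agents, which are independent of the slots and table of agent $i$. By $(\star)$, the expectation of that term has the form $V(p)$, with $t=t_s$ and $Q=Q_s$. By Lemma \ref{lem:champion}, uniform $p$ maximizes it as well. Averaging over the conditioning proves replication-proofness.

Now suppose that the agent is informed. Registering only its best arm raises every one of its slot means to $\max_a\mu_{i,a}$. By Lemma \ref{lem:repair}, this does not decrease $\varphi$. Under the monotone coupling of the bits, it does not decrease any $\bar R_i(s)$, and hence any $\bar g_i(s)$. It also makes $x_{J_s}$ as large as possible. So no term of \eqref{eq:decomp} decreases.

\emph{Regret.} The probability that no slot has mean $\mu^*$ is at most $(1-1/L)^M\le1/T$. This event, the event $\mc E^c$, and the two opening rounds together contribute at most $4$ to the regret.

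Otherwise $x^*=\mu^*$, and slot $j$ is pulled $Y_j$ times in conditional expectation. The gap $\mu^*-x_j$ of a slot of agent $i$ is either zero or at least $\Delta_i$. Lemma \ref{lem:couple}(iii) therefore gives
\begin{equation}\label{eq:regsum}
\Reg\le4+mt_0+\sum_{i=1}^n\sum_{s<S}66\alpha_sD_s\,\ind\{\Delta_i\le66\alpha_s\}+66\alpha_ST\,\ind\{\Delta\le66\alpha_S\}.
\end{equation}
The choice of $S$ implies $4mt_S\le T\le18mt_S$, that is,
\begin{equation}\label{eq:S}
\frac{4mt_0}{T}\le\alpha_S^2\le\frac{18mt_0}{T}.
\end{equation}
Since $\alpha_sD_s=12Mt_02^s$, the inner sum in \eqref{eq:regsum} is geometric, and it is
\[
O\big(Mt_0\min\{1/\alpha_S,\ 1/\Delta_i\}\big).
\]
By \eqref{eq:S}, the last term of \eqref{eq:regsum} is $O(mt_0/\alpha_S)$, and it vanishes unless $1/\alpha_S\le66/\Delta$. Hence
\[
\Reg=O\big(mt_0\min\{1/\alpha_S,\ 1/\Delta\}\big)=O\big(\min\{\sqrt{mt_0T},\ mt_0/\Delta\}\big),
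\]
which is \eqref{eq:reg1}. If $T>18\cdot66^2\,mt_0/\Delta^2$, then \eqref{eq:S} shows that the last term of \eqref{eq:regsum} vanishes. The other terms are $O(Mt_0\sum_i1/\Delta_i)$, which is \eqref{eq:reg2}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use the change-of-measure method of \cite{lr}, in the form given in \cite{gms}. Let $T_a$ be the number of pulls of arm $a$. Suppose that two Bernoulli instances differ only in arm $a$, whose mean is $\theta$ in the first and $\theta'$ in the second. Then, for every algorithm and horizon,
\begin{equation}\label{eq:com}
\E[T_a]\,\kl(\theta,\theta')\ge\kl\big(\E[T_a]/T,\ \E'[T_a]/T\big).
\end{equation}
If an agent has a single arm of positive mean, its payoff is proportional to its expected number of pulls. Weak replication-proofness therefore says that the arm registered once receives at least as many expected pulls as its $L$ copies would receive together.

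\begin{proof}[Proof of (i)]
Let $K=(n-1)L$ and $\varepsilon=\sqrt{K/T}/8\le1/8$. Suppose, for a contradiction, that the regret is less than $T\varepsilon/8$ on every instance of the stated kind.

Give each agent one arm, with mean $1/2+\varepsilon$ for agent $1$ and mean $1/2$ for the others. Some agent $i\ge2$ then receives at most $T/(8(n-1))$ expected pulls. If it registers $L$ copies, they receive no more than this in total. So one copy $a$ has $\E[T_a]\le T/(8K)$.

Raise the mean of that copy to $1/2+2\varepsilon$. The result is a truthfully registered instance in which agent $i$ owns $L$ arms and every other agent owns one. We have $\kl(1/2,1/2+2\varepsilon)=-\frac12\log(1-16\varepsilon^2)\le16\varepsilon^2$, so the left side of \eqref{eq:com} is at most $1/32$. Pinsker's inequality gives $\E'[T_a]\le\E[T_a]+T/8\le T/4$. Every other arm now has gap at least $\varepsilon$, so the regret is at least $3T\varepsilon/4$. This is a contradiction, and the claim follows because $T\varepsilon/8=\sqrt{KT}/64$.
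\end{proof}

\begin{proof}[Proof of (ii)]
Fix $i\ge2$, and let agent $i$ register $L$ copies of its arm. To the principal, this is the same as a truthfully registered instance in which agent $i$ owns $L$ arms of mean $\mu_i$. Hence each copy $a$ has $\E[T_a]=o(T)$. If the mean of $a$ is raised to $\theta'\in(\mu_1,1)$, then $T-\E'[T_a]=o(T^c)$ for every $c>0$.

Using $\kl(q,q')\ge(1-q)\log\frac1{1-q'}-\log2$ in \eqref{eq:com}, we get
\[
\E[T_a]\,\kl(\mu_i,\theta')\ge(1-o(1))\log T .
\]
Let $\theta'\downarrow\mu_1$ and sum over the copies. Together they receive at least $(L-o(1))\log T/\kl(\mu_i,\mu_1)$ expected pulls, so the single truthfully registered arm of agent $i$ receives at least as many. Multiplying by $\Delta_i$ and summing over $i\ge2$ proves the claim.
\end{proof}

\end{document}
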